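# A Poisson limit for the tradeoff between explorations and repetitions in the sensitivity analysis of very noisy stochastic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic model has a fixed number of independent inputs and a bounded output whose variance is bounded below. It may be run $T$ times, at points chosen sequentially, and no regularity is assumed. Suppose that the inputs explain a share of the output variance of order at most $(\log T)/T$. We show that, as $T\to\infty$ and in the minimax sense, the $T$ runs are worth exactly one vector of independent Poisson counts with means $\sqrt{\pi e/2}\;TS'_u/\log T$, where the $S'_u$ are the Sobol indices of all orders. An explicit rule for stopping the repetitions produces these counts in every such model. On a least favorable family of models, every sequential procedure can be simulated from them. This gives the limit of the minimax probability of misranking two inputs. In the same regime, pick-freeze designs with a common number of repetitions do no better than a coin toss in the worst case, even after a pilot stage. The same constant gives the minimax variance of the indices of the mean response when the budget goes to infinity first and the explained share goes to zero afterwards.

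**Key words.** Sobol indices, stochastic model, sequential design, minimax risk, Poisson limit.

**AMS subject classifications.** 62L05, 62C20, 62B15, 65C05

## 1. Introduction

Global sensitivity analysis shares out the variance of an output $Y$ among independent inputs $X_1,\dots,X_p$ [14]. In a stochastic model, $Y$ remains random once $X$ is given. The Sobol-Hoeffding decomposition is then applied to the mean response,

$$g(X)=\mathrm E[Y|X]=\mu+\sum_{u\neq\emptyset}g_u(X_u),$$

where $u$ ranges over the subsets of $\{1,\dots,p\}$. Mazo [10] distinguishes two normalizations of the variances $V_u=\operatorname{Var}g_u(X_u)$. They give the indices of the first and of the second kind,

$$S'_u=\frac{V_u}{\operatorname{Var}Y},\qquad S''_u=\frac{V_u}{\operatorname{Var}g(X)}.$$

A budget of $T$ runs can be spent on exploring new inputs or on repeating old ones. The choice matters most when the model is noisy, because $g(x)$ then shows only after many repetitions.

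Several answers are available for designs of a prescribed form. In [10], each of $n$ pick-freeze explorations is repeated $m$ times, and a pilot stage selects $m$ by minimizing a bound on the error made in ranking the inputs. In [7], the split is studied for regularized nested estimators. In [15], the best $m$ is found for an unbiased estimator of the variance of a conditional expectation. In [16], nested and pick-freeze estimators are compared under a common budget. An estimator for small indices is given in [13], and efficiency within a given pick-freeze sample is proved in [6].

Lower bounds over all sequential allocations are known for the related problem of a population of coins with unknown biases. They concern the search for a heavy coin [5], the proportion of heavy coins [9], and convex measures of dispersion [12]. These results give orders of magnitude, and each observation concerns a single coin. In sensitivity analysis, one run carries information on all the components $g_u$ at once, and values from different explorations can be recombined.

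What is the best that can be done with $T$ runs, if neither the design nor the estimator is prescribed? We answer this question for very noisy models. We assume that $p$ is fixed, that the output is bounded and that its variance is bounded below. Put

$$\kappa=\sqrt{\frac{2}{\pi e}}=0.4839\ldots,\qquad \lambda^T_u=\frac{T\,S'_u}{\kappa\log T}.\tag{1.1}$$

When $T\to\infty$ and the $\lambda^T_u$ stay bounded, the problem becomes, in the minimax sense, that of observing independent Poisson counts with means $\lambda^T_u$. Given their sum, such counts are multinomial with probabilities $S''_u$. Thus the indices of the first kind determine how many draws the budget buys, and the indices of the second kind are the law of each draw. Every bounded loss that is equicontinuous in the indices is covered, including the misranking error for separated indices.

The optimal procedure has no common number of repetitions. Roughly, it repeats each point for as long as an unbiased estimate of $(g(x)-\mu)^2$ stays positive. It varies the inputs separately only around the few points that survive, so the factor $p+1$ in the cost of pick-freeze designs disappears from the leading term.

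Some of our tools are borrowed. The stopping rule adapts the reverse time martingale construction of Łatuszyński, Kosmidis, Papaspiliopoulos and Roberts [8], which builds on Nacu and Peres [11]. Spreading work evenly over scales is Levin's strategy; see [3]. Mixtures of signed effects at many scales, controlled by a potential function, appear in the lower bounds of Nguyen [12], who credits Dewasurendra for such alternatives. The critical role of the boundary $z^2=t$ for Brownian motion is classical [1]. Comparing experiments through Markov kernels is Le Cam's method [4]. To our knowledge, the Poisson limit, the constant $\kappa$ and the argument that decouples the components are new.

Section 2 fixes the framework and Section 3 gives the stopping rule. Section 4 states the Poisson limit and its consequences for ranking. Section 5 deals with larger budgets. A conclusion follows, and the proofs are in the appendices.

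## 2. Stochastic models and sequential procedures

The input $X$ is uniform on $[0,1]^p$, with $p$ fixed. A model is a Markov kernel $Q=\{Q_x\}$ from $[0,1]^p$ to $[-1,1]$. The law $Q_x$ has mean $g(x)$ and variance $\sigma^2(x)$. Our algorithms only draw and recombine input values, so they apply to any product law of the inputs.

Let $\mathcal U$ be the set of nonempty subsets of $\{1,\dots,p\}$. Write $V=\sum_{u\in\mathcal U}V_u$, and let

$$\rho=V/\operatorname{Var}Y=\sum_{u\in\mathcal U}S'_u$$

be the share of the variance explained by the inputs. Fix $v_0\in(0,1)$ and put

$$\mathcal M=\{Q:\operatorname{Var}Y\ge v_0\},\qquad \mathcal M_r=\{Q\in\mathcal M:r<\rho<2r\}.$$

**Definition 2.1.** *A procedure with budget $T$ makes at most $T$ runs and then returns a result. Each point $x$ is chosen from the earlier points, the earlier outputs and an independent randomization. Given the past, the output of a run at $x$ has law $Q_x$.*

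As in [10], the seed of the model is not controlled. The law of the result of a procedure $\mathcal A$ is denoted by $\mathcal L_Q(\mathcal A)$. We write $\lambda^T(Q)$ for the vector in (1.1), $\operatorname{Poi}(\lambda)$ for the law of independent Poisson variables with means $\lambda_u$, and $d_{\rm TV}$ for the total variation distance.

## 3. A rule for stopping the repetitions

The rule has two parameters: a center $c\in[-1,1]$ and a maximal number of repetitions $m\ge2$. Let $Z_1,Z_2,\dots$ be the successive outputs at a point $x$, each decreased by $c$. Their mean is $\theta=g(x)-c$. Put $\pi_1=1$ and, for $2\le k\le m$,

$$U_k=\frac1{k(k-1)}\sum_{1\le a\ne b\le k}Z_aZ_b,\qquad \pi_k=\frac{(U_k)_++2/m}{5}\in(0,1].$$

The statistic $U_k$ is unbiased for $\theta^2$. Let $\bar\pi_k$ be the average of the function $\pi_{k-1}$ over the $k$ samples obtained by deleting one of $Z_1,\dots,Z_k$.

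**Algorithm 3.1** (Keep or discard a point $x$).

1. Run the model once at $x$.
2. For $k=2,\dots,m$, run it once more. Then, with probability $1-\pi_k/\bar\pi_k$, discard $x$ and stop.
3. If $x$ has not been discarded, keep it.

For $k\ge3$, a point can be discarded only when the leave-one-out values of $U_{k-1}$ take both signs. Let $\tau$ be the number of runs. Put $W=\bar Z_m/\pi_m$ if $x$ is kept, where $\bar Z_m$ is the sample mean, and $W=0$ otherwise.

**Lemma 3.1.** *We have $\pi_k\le\bar\pi_k$, so the algorithm is well defined. There are a universal constant $C$ and a universal sequence $\delta_m\to0$ such that, for all $Q$, $x$ and $c$:*

1. $\theta^2\le5P(x\text{ is kept})\le\theta^2+3/m$;
2. $\mathrm EW=\theta$ *and* $\mathrm EW^2\le5$;
3. $|5\,\mathrm E\tau-\kappa\sigma^2(x)\log m|\le\delta_m\log m+Cm\theta^2$.

The rule thus samples points with probability almost proportional to $(g(x)-c)^2$, whatever the law of the noise. The constant enters as $\kappa=\int(y^2-1)_+\varphi(y)\,dy=2\varphi(1)$, where $\varphi$ is the standard normal density.

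## 4. The Poisson limit

### 4.1. A procedure that produces the counts

For a function $\vartheta$ on the grid $\{1,\dots,q\}^p$, let $\|\vartheta\|^2$ be its mean square and $P_u\vartheta$ its factorial component of index $u\subset\{1,\dots,p\}$. The numbers

$$h_u(\vartheta)=\|P_u\vartheta\|^2/\|\vartheta\|^2$$

form a probability vector. If $\vartheta=0$, we put all the mass on $u=\emptyset$.

**Algorithm 4.1** (Draw from the Sobol decomposition). Let $m=\lfloor T/\sqrt{\log T}\rfloor$ and $q=\lfloor(\log T)^{1/(4p)}\rfloor$.

*Stage 1.* Let $c$ be the mean of $m$ runs at independent inputs.

*Stage 2.* Repeat the following exploration until the budget is exhausted.

1. Draw $q$ independent values of each input. They form a grid.
2. Apply Algorithm 3.1 to the grid point of index $(1,\dots,1)$.
3. If it is kept, make $m$ new runs at each grid point. Let $\widehat\vartheta$ be the array of their means, decreased by $c$. Draw a label $u$ with probability $h_u(\widehat\vartheta)$.

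Return the numbers $K_u$ of labels equal to $u$, for $u\in\mathcal U$.

The algorithm depends on $p$ and $T$ only. Denote it by $\mathcal A^*_T$.

**Theorem 4.1.** *For every $R>0$, as $T\to\infty$,*

$$\sup\Big\{d_{\rm TV}\big(\mathcal L_Q(\mathcal A_T^*),\operatorname{Poi}(\lambda^T(Q))\big):Q\in\mathcal M,\ \lambda^T(Q)\in[0,R]^{\mathcal U}\Big\}\to0.$$

### 4.2. No procedure does better

A general procedure may return to old points, recombine their coordinates, or search for several components with the same runs. None of this helps in the worst case.

**Theorem 4.2.** *Let $R>0$. There are numbers $\varepsilon_T\to0$ and, for all large $T$, priors $\Gamma_{T,\lambda}$ on $\mathcal M$ indexed by $\lambda\in[0,R]^{\mathcal U}$, with the following properties.*

1. *With $\Gamma_{T,\lambda}$-probability at least $1-\varepsilon_T$, we have $\max_u|\lambda_u^T(Q)-\lambda_u|\le\varepsilon_T$.*
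2. *For every procedure $\mathcal A$ with budget $T$ there is a Markov kernel $\mathcal K$, not depending on $\lambda$, such that*

$$\sup_{\lambda\in[0,R]^{\mathcal U}}d_{\rm TV}\Big(\int\mathcal L_Q(\mathcal A)\,\Gamma_{T,\lambda}(dQ),\ \operatorname{Poi}(\lambda)\mathcal K\Big)\le\varepsilon_T.$$

The two theorems together identify the minimax risks.

**Corollary 4.3.** *Let $\Theta$ be a nonempty, bounded, relatively open subset of $[0,\infty)^{\mathcal U}$. Let $\ell(d,\lambda)$ be a bounded measurable loss that is uniformly continuous in $\lambda\in\Theta$, uniformly in the decision $d$. Then*

$$\lim_{T\to\infty}\ \inf_{\mathcal A}\ \sup_{Q\in\mathcal M:\,\lambda^T(Q)\in\Theta}\mathrm E_Q\,\ell(\mathcal A,\lambda^T(Q))=\inf_{\widehat d}\ \sup_{\lambda\in\Theta}\mathrm E_\lambda\,\ell(\widehat d(K),\lambda).$$

*Here $\mathcal A$ ranges over the procedures with budget $T$, and $\widehat d$ over the randomized rules based on $K\sim\operatorname{Poi}(\lambda)$.*

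### 4.3. The misranking error

Corollary 4.3 applies to the misranking error of [10] whenever the first-order coordinates of $\lambda$ are separated on $\Theta$ by a fixed positive amount. For two given inputs the limit is explicit.

**Corollary 4.4.** *Let $p\ge2$, $N>0$, $0<\Delta<1$ and $r=\kappa N(\log T)/T$. One has to decide which of $S''_1$ and $S''_2$ is larger, in a model of $\mathcal M_r$ with $|S''_1-S''_2|>\Delta$. As $T\to\infty$, the minimax probability of error converges to*

$$P(K_+<K_-)+\tfrac12P(K_+=K_-),$$

*where $K_+$ and $K_-$ are independent Poisson variables with means $N(1+\Delta)/2$ and $N(1-\Delta)/2$.*

For $p=2$, the probability of error is the normalized misranking error of [10]. The limit goes to zero as $N\to\infty$. Since $T\sim\kappa Nr^{-1}\log(1/r)$, the corollary gives the budget needed for a prescribed error, with its constant.

Call a stage *balanced* if it chooses $n$ and $m$ from the past, draws $n$ fresh pairs of inputs, and runs the model $m$ times at each of the $p+1$ pick-freeze points of every pair. The two-stage procedure of [10] consists of two balanced stages.

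**Proposition 4.5.** *In Corollary 4.4, allow only procedures made of at most $k$ balanced stages, with $k$ fixed and any decision rule. Then the minimax probability of error converges to $1/2$, whatever $N$ and $\Delta$.*

## 5. Larger budgets

The constant $\kappa$ persists when $T\to\infty$ first. For $A\subset\mathcal U$, put $S''_A=\sum_{u\in A}S''_u$. The first-order and the total indices of the second kind have this form.

Given $r$, take $m=\lceil r^{-1}\sqrt{\log(1/r)}\rceil$ and get $c$ from a pilot sample. An exploration draws $X$ and applies Algorithm 3.1. If $X$ is kept then, for each $u'\subset\{1,\dots,p\}$, it makes $m$ new runs with $X_{u'}$ frozen and the other inputs redrawn at every run. Denote their mean by $\bar Y_{u'}$ and put

$$H_u=W\sum_{u'\subset u}(-1)^{|u\setminus u'|}\,\bar Y_{u'}.$$

If $X$ is discarded, put $H_u=0$. Let $\widehat V_u$ be the average of $H_u$ over $n$ explorations, with $n$ given in Appendix B.7. The estimator $\widehat S''_A$ is $\sum_{u\in A}\widehat V_u/\sum_{u\in\mathcal U}\widehat V_u$, clipped to $[0,1]$.

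**Theorem 5.1.** *Let $p\ge2$ and $\emptyset\ne A\subsetneq\mathcal U$. There are numbers $\eta_r$, going to zero with $r$, such that the following hold for every small $r$.*

1. *For all $T\ge T_0(r)$ and all $Q\in\mathcal M_r$,*
$$\mathrm E_Q(\widehat S''_A-S''_A)^2\le\frac{\kappa\log(1/r)}{\rho\,T}\big\{S''_A(1-S''_A)+\eta_r\big\}.$$
2. *With the infimum taken over all procedures with budget $T$,*
$$\liminf_{T\to\infty}\ T\inf_{\mathcal A}\sup_{Q\in\mathcal M_r}\mathrm E_Q(\mathcal A-S''_A)^2\ge\frac{\kappa\log(1/r)}{r}\Big(\frac14-\eta_r\Big).$$

The asymptotic minimax variance over $\mathcal M_r$ is therefore equivalent to $\kappa\log(1/r)/(4r)$ as $r\to0$. A single set of runs attains it for all $A$.

## 6. Conclusion

The tradeoff between explorations and repetitions was solved, in the minimax sense, for very noisy models with bounded outputs and a fixed number of inputs. When the inputs explain a small share $\rho$ of the variance, one draw from the law $(S''_u)$ costs about $\kappa\rho^{-1}\log(1/\rho)$ runs. In the regime of Section 4, no procedure learns more than these draws tell on the least favorable models.

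The results have two limits. The remainders in the proofs decrease only logarithmically, and no claim is made about moderate budgets. Also, the least favorable mean responses are rough and take rare values at many scales, so a smooth or light-tailed response may need fewer runs.

Several questions remain. First, $p$ could grow with $T$. Second, boundedness could be replaced by a moment condition. Third, a bound on the kurtosis of $g(X)$ should shorten the range of scales and hence reduce the logarithm.

## Appendix A. A potential function

In both appendices, constants may depend on the fixed quantities $p$, $v_0$, $R$ and $N$. They do not depend on the model or on the procedure, and neither do the $o(\cdot)$ terms.

Let $f$ be the even function that vanishes on $[-1,1]$ and equals $(y^2-1)h(y)$ for $y>1$, where

$$h(y)=\int_1^y\frac{2\{\varphi(1)-s\varphi(s)\}}{(s^2-1)^2\varphi(s)}\,ds.$$

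The integrand is positive and tends to $1/2$ as $s\downarrow1$. Hence $f\ge0$ and $f'$ is locally Lipschitz. Since $y^2-1$ solves the homogeneous equation, we have for $y>1$

$$f''-yf'+2f=\frac{\{(y^2-1)^2\varphi\,h'\}'}{(y^2-1)\varphi}=2.$$

By l'Hôpital's rule, $f(y)\sim\kappa/(y^3\varphi(y))$ as $y\to\infty$.

For a large number $B$, put $\zeta=(\log B)^{-2}$ and

$$\Pi(d\theta)=\frac{\kappa}{B|\theta|^3}\,\mathbf 1\Big\{\frac1{\zeta\sqrt B}\le|\theta|\le\zeta\Big\}\,d\theta.$$

The total mass $w$ and the second moment of $\Pi$ satisfy

$$w\le\kappa\zeta^2,\qquad\int\theta^2\,d\Pi=\frac{2\kappa}B\log(\zeta^2\sqrt B)\sim\frac{\kappa\log B}{B}.\tag{A.1}$$

For $t\ge0$, $z\in\mathbb R$ and $k=0,1,2$, define

$$\Lambda_k(t,z)=\int|\theta|^ke^{\theta z-\theta^2t/2}\,\Pi(d\theta),\qquad F(t,z)=\frac{t+1}B\,f\Big(\frac z{\sqrt{t+1}}\Big).$$

Then $F(0,0)=0$ and, off the parabola $z^2=t+1$,

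$$\partial_tF+\tfrac12\partial_z^2F=B^{-1}\mathbf 1\{z^2>t+1\}.\tag{A.2}$$

**Lemma A.1.** *As $B\to\infty$, we have $\Lambda_0\le(1+o(1))F+o(\zeta)$ uniformly in $(t,z)$. For large $B$, on the set $\{F\le\zeta\}$,*

$$\Lambda_0\le2\zeta,\qquad t\Lambda_1^2\le\frac C{\log B}\Big(F+\frac tB\Big).$$

*Proof.* We have $\Lambda_k(t,z)\le e^{\zeta^2/2}\Lambda_k(t+1,z)$. Put $y=|z|/\sqrt{t+1}$. Maximizing the exponent over $\theta$ gives

$$\Lambda_k(t+1,z)\le e^{y^2/2}\Lambda_k(0,0).\tag{A.3}$$

Splitting the integral at $|\theta z|=1$ and substituting $s=|\theta|\sqrt{t+1}$ gives, for $y>0$,

$$\Lambda_k(t+1,z)\le e\Lambda_k(0,0)+\frac{2\kappa}B(t+1)^{1-k/2}I_{3-k}(y),\tag{A.4}$$

where $I_j(y)=\int_{1/y}^\infty\cosh(sy)e^{-s^2/2}s^{-j}ds$.

As $y\to\infty$, the range $s\le y/2$ contributes at most $y^{j+1}e^{3y^2/8}$ to $I_j(y)$. On the remaining range, Laplace's method around $s=y$ yields $I_j(y)\sim1/(2y^j\varphi(y))$. Consequently $2\kappa I_3\sim f$, and $I_1\le Cy^2f$ on $[2,\infty)$.

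Given $\epsilon>0$, choose $y_0\ge2$ such that $2\kappa I_3\le(1+\epsilon)f$ on $[y_0,\infty)$. Use (A.3) for $y\le y_0$ and (A.4) otherwise. This gives $\Lambda_0(t+1,z)\le(1+\epsilon)F+e^{y_0^2/2}w$. Since $w=O(\zeta^2)$, both claims on $\Lambda_0$ follow.

The same splitting at $y=2$, with (A.1), gives $t\Lambda_2\le C(tB^{-1}\log B+y^2F)$. If $F\le\zeta$ then $f(y)\le B$, and so $y^2\le C\log B$. The last claim follows from $\Lambda_1^2\le\Lambda_0\Lambda_2$ and $\zeta\log B=1/\log B$. ∎

**Lemma A.2.** *Let $\beta$ be a Brownian motion in some filtration, on a bounded time interval. Let $\chi$ be predictable with values in $\{-1,0,1\}$, and put $z_s=\int_0^s\chi\,d\beta$ and $t_s=\int_0^s\chi^2$. Suppose that $B$ is large and that $F(t_s,z_s)\le\zeta$ for all $s$. Then the processes $\Lambda_k(t_s,z_s)$ are bounded martingales. With $F^{\rm m}=\int\partial_zF\,dz$, the terminal values satisfy*

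$$F\le\frac tB+F^{\rm m},\qquad\mathrm EF\le\frac{\mathrm Et}B,\qquad\mathrm E(F^{\rm m})^2\le\zeta\,\frac{\mathrm Et}B,\tag{A.5}$$

$$\mathrm E(\Lambda_0-w)^2\le\mathrm E[t\Lambda_1^2]\le\frac C{\log B}\,\frac{\mathrm Et}B.\tag{A.6}$$

*Proof.* Each $\Lambda_k$ is a mixture of exponential martingales, and it is bounded by Lemma A.1.

Itô's formula applies to $f(z_s/\sqrt{t_s+1})$ because $f'$ is locally Lipschitz. By (A.2), $F=F^{\rm m}+F^{\rm d}$, where $F^{\rm d}$ is nondecreasing and $0\le F_s^{\rm d}\le t_s/B$. In particular $F^{\rm m}$ is a bounded martingale, and the first two bounds follow. The identity $d(F^2)=2F\,dF^{\rm m}+2F\,dF^{\rm d}+d\langle F^{\rm m}\rangle$ gives $\mathrm E(F^{\rm m})^2\le\mathrm EF^2\le\zeta\,\mathrm EF$.

Finally, $|\partial_z\Lambda_0|\le\Lambda_1$ and $\Lambda_1^2$ is a submartingale. Hence

$$\mathrm E(\Lambda_0-w)^2\le\mathrm E\int\Lambda_1(t_s,z_s)^2\chi_s^2\,ds\le\mathrm E[t\Lambda_1^2].$$

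Lemma A.1 and (A.5) complete the proof. ∎

## Appendix B. Proofs

### B.1. Proof of Lemma 3.1

We have $\bar\pi_2=1\ge\pi_2$. For $k\ge3$, $U_k$ is the average of its leave-one-out versions, so $\pi_k\le\bar\pi_k$ by convexity.

Imagine that $Z_1,\dots,Z_m$ are generated in advance. Let $\Omega_k$ be the event that $x$ has not been discarded at the end of step $k$. We claim that, for every bounded symmetric function $\psi$ of $Z_1,\dots,Z_k$,

$$\mathrm E[\mathbf 1_{\Omega_k}\psi]=\mathrm E[\pi_k\psi].\tag{B.1}$$

This is clear for $k=1$. For $k\ge2$, the function $\psi'=\psi\pi_k/\bar\pi_k$ is bounded and symmetric, and

$$\mathrm E[\mathbf 1_{\Omega_k}\psi]=\mathrm E[\mathbf 1_{\Omega_{k-1}}\psi']=\mathrm E[\pi_{k-1}\psi']=\mathrm E[\bar\pi_k\psi']=\mathrm E[\pi_k\psi].$$

The second equality is the induction hypothesis, applied given $Z_k$. The third follows from exchangeability.

Let $s^2$ be the unbiased sample variance of $Z_1,\dots,Z_m$. Then $U_m=\bar Z_m^2-s^2/m$, with $s^2\le2$ and $\mathrm Es^2\le1$. Hence $U_m\le(U_m)_+\le U_m+s^2/m$, and (B.1) with $\psi=1$ gives the first claim. Also $\bar Z_m^2\le5\pi_m$, so (B.1) gives $\mathrm EW=\mathrm E\bar Z_m=\theta$ and $\mathrm EW^2=\mathrm E[\bar Z_m^2/\pi_m]\le5$.

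For the third claim, (B.1) gives $5\,\mathrm E\tau=\sum_{k=2}^{m-1}\mathrm E(U_k)_++O(1)$. Put $\xi_a=Z_a-\theta$ and write $U_k=\theta^2+2\theta\bar\xi_k+U_k^0$, where

$$(k-1)U_k^0=k\bar\xi_k^{\,2}-\frac1k\sum_{a\le k}\xi_a^2.$$

Replacing $U_k$ by $U_k^0$ changes the sum by at most $m\theta^2+4|\theta|\sqrt m\le3m\theta^2+2$.

It remains to show that $(k-1)\mathrm E(U_k^0)_+-\kappa\sigma^2(x)\to0$, uniformly over the laws of $\xi_1$. Take any sequence of such laws, and a subsequence along which the variances converge to some $\sigma^2$. The variables are bounded by $2$. By Lindeberg's theorem and the law of large numbers, $(k-1)U^0_k$ converges in law to $\sigma^2(G^2-1)$, with $G$ standard normal. Its second moments are bounded, so the expectations of the positive parts converge to $\kappa\sigma^2$. ∎

### B.2. Proof of Theorem 4.1

By Chebyshev's inequality, $(c-\mu)^2\le(\log T)/T$ with probability $1-o(1)$. We condition on such a value of $c$. Then

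$$V_c:=\mathrm E(g(X)-c)^2=O\big((\log T)/T\big).$$

Consider an infinite i.i.d. sequence of complete explorations.

*The law of a label.* Let $\vartheta$ be the restriction of $g-c$ to the grid. Imagine that $\widehat\vartheta$ is generated whether or not the point is kept. Let $p_u$ be the probability that an exploration yields the label $u\in\mathcal U$. By Lemma 3.1,

$$5p_u=\mathrm E[\vartheta(1,\dots,1)^2h_u(\widehat\vartheta)]+O(1/m)=\mathrm E[\|\vartheta\|^2h_u(\widehat\vartheta)]+O(1/m).$$

The second equality holds because permuting the levels of an input changes neither $h_u$ nor the law of $(\vartheta,\widehat\vartheta)$.

Comparing the two normalized arrays gives

$$\|\vartheta\|^2\,|h_u(\widehat\vartheta)-h_u(\vartheta)|\le4\|\vartheta\|\,\|\widehat\vartheta-\vartheta\|.$$

The right-hand side has expectation at most $4\sqrt{V_c/m}$.

The expected product of two entries of $\vartheta$ is $(\mu-c)^2$ plus the sum of the $V_{u'}$ over the sets $u'$ on which their indices agree. The projection $P_u$ centers along the coordinates in $u$ and averages along the others. Taking the trace coordinate by coordinate gives

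$$\mathrm E\|P_u\vartheta\|^2=(1-1/q)^{|u|}\sum_{u'\supset u}q^{|u|-|u'|}V_{u'}=V_u+O(V/q).$$

Altogether, $5p_u=V_u+o((\log T)/T)$.

*The number of explorations.* Let $\tau'$ be the cost of one exploration. The runs on the grid have expected cost at most $q^p(mV_c+3)=O((\log T)^{3/4})$. Since $\mathrm E\sigma^2(X)=\operatorname{Var}Y-V$ and $\operatorname{Var}Y\ge v_0$, Lemma 3.1 gives

$$5\,\mathrm E\tau'=(1+o(1))\,\kappa\operatorname{Var}Y\,\log T.$$

With $n=\lfloor T/\mathrm E\tau'\rfloor$, it follows that $np_u=\lambda^T_u(Q)+o(1)$.

Stage 1 costs $o(T)$, and $\tau'\le(q^p+1)m=o(T)$. The cost of any fixed number of at most $2n$ explorations therefore has variance $o(T^2)$. For fixed $\epsilon\in(0,1)$, the number of completed explorations lies between $(1-\epsilon)n$ and $(1+\epsilon)n$ with probability $1-o(1)$. The explorations with indices in this range yield a nonempty label with probability $O(\epsilon)$. So the counts agree with those of the first $n$ explorations with probability $1-o(1)$.

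Replace each of these $n$ explorations by a Poisson number of labels, with mean $\sum_up_u$ and the same conditional label law. This costs at most $n(\sum_up_u)^2=o(1)$ in total variation. The resulting counts are independent Poisson variables with means $np_u$. ∎

### B.3. Embedding the runs in continuous time

For a measurable function $\gamma$ with $|\gamma|\le1$, let $Q^\gamma$ be the model with outputs $\pm1$ and mean response $\tanh\gamma$. Suppose that one chooses a point $x_s$ at every time $s$ and observes

$$dY_s=\gamma(x_s)\,ds+d\beta_s,$$

where $\beta$ is a Brownian motion. Hold $x_s=x$ until $Y$ has moved by $\pm1$. By the classical exit formulas, the move has law $Q_x^\gamma$. Its duration has mean $\tanh\gamma(x)/\gamma(x)\le1$ and bounded variance.

Every procedure with budget $T$ can thus be carried out by a piecewise constant predictable control. This control is a function of the path of $Y$ and of an independent randomization, and the function does not depend on $\gamma$. The expected total duration is at most $T$. By Chebyshev's inequality for martingales, the duration exceeds $T'=T+T^{2/3}$ with probability $O(T^{-1/3})$. Below we condition on the randomization.

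### B.4. Proof of Theorem 4.2

We use Appendix A with $B=T$. All estimates are uniform in $\lambda\in[0,R]^{\mathcal U}$.

*Step 1: the priors.* Split $[0,1]$ into $M$ equal intervals. A *cell* of type $u$ specifies one interval for each input in $u$. Every point lies in exactly one cell of each type. For a cell $i$ of type $u$, put $\lambda_i=\lambda_u$. Draw independent values $\theta_i$ with laws

$$G_i=(1-\lambda_iw)\delta_0+\lambda_i\Pi,$$

and let $\gamma(x)=\sum_{i\ni x}\theta_i$. The prior $\Gamma_{T,\lambda}$ is the law of $Q^\gamma$. Since $|\gamma|\le2^p\zeta$, we have $\operatorname{Var}Y=1-O(\zeta^2)$ and $|\tanh\gamma-\gamma|\le C\zeta^2|\gamma|$.

Let $\gamma^u$ be the part of $\gamma$ coming from the cells of type $u$, and let $M\to\infty$ with $T$ fixed. By the law of large numbers, $\int(\gamma^u)^2\to\lambda_u\int\theta^2d\Pi$ in probability. The values are centered, so the integral of $\gamma^u$ along any coordinate in $u$ has expected squared $L^2$ norm at most $1/M$. Hence the $L^2$ distance from $\gamma^u$ to the component of index $u$ of $\gamma$ tends to zero in probability.

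By (A.1), the first claim of the theorem holds if $M=M_T$ is large enough. The bounds that follow do not depend on $M$.

*Step 2: an auxiliary law.* Embed the procedure as in B.3, on $[0,T']$, and hold $x_s$ fixed once it has ended. Let $P_\lambda$ be the joint law of the path $Y$ and the values $(\theta_i)$.

We attach to each cell two processes $t_i$ and $z_i$ that start at zero. A cell is *open* until $F(t_i,z_i)$ first reaches $\zeta$, and *closed* afterwards. Let $\chi_{i,s}$ indicate that $i$ is open and contains $x_s$. Let $\gamma^\circ_s$ be the sum of the values of the closed cells that contain $x_s$. Define

$$dt_i=\chi_{i,s}\,ds,\qquad dz_i=\chi_{i,s}\,(dY_s-\gamma_s^\circ\,ds).$$

There are finitely many cells, so this is a pathwise definition, made from one closing to the next. Write $F_i$ and $\Lambda_{k,i}$ for $F$ and $\Lambda_k$ evaluated at $(t_i,z_i)$. When no time is indicated, terminal values are meant.

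The auxiliary law $\widetilde P_\lambda$ is generated as follows. The path $Y$ has drift $\gamma^\circ_s$, so that open cells have no effect on it. The value $\theta_i$ is drawn when $i$ closes, or at time $T'$ if $i$ is still open, from the law

$$D_i^{-1}e^{\theta z_i-\theta^2t_i/2}\,G_i(d\theta),\qquad D_i=1+\lambda_i(\Lambda_{0,i}-w).\tag{B.2}$$

Simultaneous draws are conditionally independent. For large $T$ we have $D_i\ge1/2$.

Under $\widetilde P_\lambda$, the process $Y-\int\gamma^\circ$ is a Brownian motion in the filtration generated by the path and the values already drawn. Hence Lemma A.2 applies to every cell. Two cells of the same type are never visited at the same time. Their martingales are therefore orthogonal, and the $t_i$ of one type sum to at most $T'$.

*Step 3: the two laws are close.* Take as reference the product of Wiener measure and the $G_i$. By Girsanov's theorem, the densities of $P_\lambda$ and $\widetilde P_\lambda$ are respectively

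$$e^{\int\gamma(x_s)dY_s-\frac12\int\gamma(x_s)^2ds}\qquad\text{and}\qquad e^{\int\gamma_s^\circ dY_s-\frac12\int(\gamma_s^\circ)^2ds}\prod_iD_i^{-1}e^{\theta_iz_i-\theta_i^2t_i/2}.$$

Since $\gamma(x_s)=\gamma^\circ_s+\sum_i\chi_{i,s}\theta_i$, we obtain

$$\log\frac{dP_\lambda}{d\widetilde P_\lambda}=\sum_i\log D_i-\frac12\sum_{i\ne j}\theta_i\theta_jt_{ij},\qquad t_{ij}=\int_0^{T'}\chi_{i,s}\chi_{j,s}\,ds.\tag{B.3}$$

Summing (A.6) over the cells gives

$$\sum_i\widetilde{\mathrm E}(\Lambda_{0,i}-w)^2\le\sum_i\widetilde{\mathrm E}[t_i\Lambda_{1,i}^2]\le\frac C{\log T}.\tag{B.4}$$

By orthogonality within each type, $\sum_i(D_i-1)\to0$ in $L^2(\widetilde P_\lambda)$. Also $|\log D_i-(D_i-1)|\le(D_i-1)^2$. So the first sum in (B.3) tends to zero in $L^1(\widetilde P_\lambda)$.

For the second sum, fix $i\ne j$. Let $\sigma$ be the first time at which one of these two cells closes, or $T'$ if neither does. The variable $t_{ij}$ is known at time $\sigma$, before any draw made at that time. By (B.2), the draw of $|\theta_i|$ has conditional mean $\lambda_i\Lambda_{1,i}/D_i\le2R\Lambda_{1,i}$, and likewise for $j$. One of the two values is drawn at time $\sigma$. The process $\Lambda_1$ of the other cell is a bounded martingale until its own draw. Therefore

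$$\widetilde{\mathrm E}[t_{ij}|\theta_i\theta_j|]\le4R^2\,\widetilde{\mathrm E}[t_{ij}\Lambda_{1,i}(\sigma)\Lambda_{1,j}(\sigma)]\le2R^2\,\widetilde{\mathrm E}[t_{ij}(\Lambda_{1,i}^2+\Lambda_{1,j}^2)].$$

The last step uses $2ab\le a^2+b^2$ and the submartingale property of the squares.

Since $\sum_{j\ne i}t_{ij}\le2^pt_i$, (B.4) shows that the second sum in (B.3) also tends to zero in $L^1(\widetilde P_\lambda)$. Hence

$$d_{\rm TV}(P_\lambda,\widetilde P_\lambda)=\widetilde{\mathrm E}\big(1-dP_\lambda/d\widetilde P_\lambda\big)_+\to0.$$

*Step 4: simulation from the counts.* Let $\nu_u$ be the number of cells of type $u$ that close. By (A.5),

$$\zeta\nu_u\le\sum_{i\text{ of type }u}F_i\le\frac{T'}T+\sum_{i\text{ of type }u}F_i^{\rm m},$$

and the last sum has second moment at most $2\zeta$. With Lemma A.1, this gives a deterministic $\delta=\delta(T)\to0$ with two properties:

- $\Lambda_{0,i}\le(1+\delta)\zeta$ at every closing;
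- $\widetilde P_\lambda(\max_u\nu_u>\nu)\to0$, where $\nu=\lfloor(1+\delta)/\zeta\rfloor$.

Under $\widetilde P_\lambda$, the law of the path depends on $\lambda$ only through the draws at closings. Such a draw is nonzero with probability $\lambda_i\Lambda_{0,i}/D_i$. Given that it is nonzero, its law does not depend on $\lambda$.

Given counts $(K_u)$, throw $K_u$ balls uniformly into $\nu$ boxes, separately for each $u$. Generate the path as under $\widetilde P_\lambda$, with one change. At the $l$th closing of type $u$, the value is zero if $l>\nu$ or if box $l$ is empty. Otherwise it is nonzero with probability $\Lambda_{0,i}/((1+\delta)\zeta)$. Ties between closings are broken in a fixed order. This construction does not use $\lambda$.

If $K\sim\operatorname{Poi}(\lambda)$, the boxes are occupied independently. For $l\le\nu$, the conditional probability of a nonzero value is then

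$$(1-e^{-\lambda_u/\nu})\frac{\Lambda_{0,i}}{(1+\delta)\zeta}=\frac{\lambda_u\Lambda_{0,i}}{D_i}+o(\zeta).$$

Couple the two constructions one closing at a time. They differ with probability at most $2^p\nu\,o(\zeta)+\widetilde P_\lambda(\max_u\nu_u>\nu)=o(1)$.

Let $\mathcal K$ return the result of the procedure on the simulated path, or an arbitrary result if it has not ended by time $T'$. Step 3 and B.3 give the second claim. ∎

### B.5. Proofs of Corollaries 4.3 and 4.4

For Corollary 4.3, apply any rule $\widehat d$ to the counts of Algorithm 4.1. Theorem 4.1 gives the upper bound.

For the lower bound, let $\Theta_0\subset\Theta$ be a finite $\epsilon$-net. For $\lambda\in\Theta_0$, under $\Gamma_{T,\lambda}$, the vector $\lambda^T(Q)$ tends to $\lambda$ in probability. It lies in $\Theta$ with probability $1-o(1)$, since $\Theta$ is relatively open. By Theorem 4.2, the maximal risk of any procedure is at least the maximal Poisson risk of its kernel $\mathcal K$ over $\Theta_0$, minus $o(1)$. Poisson risks are uniformly continuous on $\Theta$, uniformly over the rules. Let $T\to\infty$ and then $\epsilon\to0$. ∎

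For Corollary 4.4, write $|\lambda|=\sum_u\lambda_u$ and take

$$\Theta=\{\lambda:N<|\lambda|<2N,\ |\lambda_1-\lambda_2|>\Delta|\lambda|\}.$$

The two orderings are at positive distance, so Corollary 4.3 applies to the zero-one loss.

For $a>b$, let $e(a,b)$ be the error probability of choosing the larger of two Poisson counts with means $a$ and $b$, ties being broken at random. This is the Bayes error between $(a,b)$ and $(b,a)$. It cannot decrease if both counts are thinned at the same rate, or if i.i.d. Poisson variables are added to them.

Let $\lambda\in\Theta$ with $\lambda_1>\lambda_2$. Thinning at rate $N\Delta/(\lambda_1-\lambda_2)<1$ makes the difference of the means equal to $N\Delta$ and their sum less than $N$. An addition then makes the sum equal to $N$. Hence

$$e(\lambda_1,\lambda_2)\le e\big(N(1+\Delta)/2,\,N(1-\Delta)/2\big).$$

Conversely, consider the vector with these two first-order coordinates and all other coordinates zero. It lies in the closure of $\Theta$, and so does the vector with the two coordinates exchanged. The Bayes error between nearby points of $\Theta$ gives the matching lower bound. ∎

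### B.6. Proof of Proposition 4.5

Let $Q^0$ be the model that returns fair signs. Consider the amplitudes $a$ with $a^{-2}=(\log T)^{2l}\le\sqrt T$, where $l$ is a positive integer. The windows $(a^{-2},a^{-2}\log^2T)$ are disjoint and their number tends to infinity. Given the procedure, we can thus choose $a$ so that, under $Q^0$, some stage has its $m$ in the window with probability $o(1)$.

Let $j\in\{1,2\}$ and $v=3r/2$. Take outputs $\pm1$, with a mean response that depends on $x_j$ only. On each of $M$ equal intervals, independently, this response equals $\pm a$ with probability $v/(2a^2)$ each, and zero otherwise. As $M\to\infty$, with probability tending to one, the model is in $\mathcal M_r$ and $S''_j=1$. Moreover, distinct drawn values of $X_j$ fall in distinct intervals, so they may be treated as having independent responses.

A stage uses at most $T/m$ values of $X_j$, each at most $pm$ times. We compare its law with that under $Q^0$ when $m$ is outside the window.

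If $ma^2\ge\log^2T$, the stage meets a nonzero response with probability at most $Tv/(ma^2)=O(1/\log T)$.

If $ma^2\le1$, a value used $b\le pm$ times has chi-square divergence from fair signs equal to

$$\frac{v^2}{a^4}\Big\{\frac{(1+a^2)^b+(1-a^2)^b}2-1\Big\}\le\frac{v^2}{a^4}\{\cosh(ba^2)-1\}\le Cm^2v^2.$$

The sum over the stage is at most $CTmv^2\le CT^{3/2}v^2=o(1)$.

In both cases the total variation distance is $o(1)$. By coupling the stages in turn, the law of all the data is within $o(1)$ of its law under $Q^0$, both for $j=1$ and for $j=2$. The two error probabilities therefore sum to $1-o(1)$. A coin toss attains $1/2$. ∎

### B.7. Proof of Theorem 5.1

In this proof $o(1)$ refers to $r\to0$, and $o(1/T)$ refers to $T\to\infty$ with $r$ fixed.

*Upper bound.* A pilot of $\lceil\sqrt T\rceil$ independent runs gives the sample mean $c$ and the sample variance $\widehat v$. By Hoeffding's inequality, $(c-\mu)^2\le r$ and $|\widehat v/\operatorname{Var}Y-1|\le r$, except with probability $o(1/T)$. We condition on such a pilot.

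Since $m\,\mathrm E(g(X)-c)^2=O(\sqrt{\log(1/r)})$, Lemma 3.1 bounds the mean cost of an exploration by $(1+\eta'_r)\kappa\widehat v\log(1/r)/5$, for some deterministic positive $\eta'_r\to0$. Take

$$n=\Big\lfloor\frac{5T}{(1+2\eta_r')\,\kappa\,\widehat v\log(1/r)}\Big\rfloor.$$

The procedure returns zero if the budget runs out, if $\widehat v=0$, or if $\widehat V:=\sum_u\widehat V_u\le0$. For fixed $r$, the cost of an exploration and the $H_u$ are bounded. By Hoeffding's inequality, the budget runs out with probability $o(1/T)$.

Given $X$, the alternating sum in $H_u$ may be taken independent of $W$. It has mean $g_u(X_u)$ and variance $O(1/m)$. By Lemma 3.1,

$$\mathrm EH_u=\mathrm E[(g(X)-c)g_u(X_u)]=V_u.$$

In particular, $\widehat V\ge(1-r)V$ except with probability $o(1/T)$.

Put $a_u=\mathbf 1\{u\in A\}-S''_A$. Then $\sum_ua_uH_u$ is centered. Lemma 3.1 and the orthogonality of the $g_u$ give

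$$\mathrm E\Big(\sum_ua_uH_u\Big)^2\le5\Big(\sum_ua_u^2V_u+\frac Cm\Big)=5V\{S''_A(1-S''_A)+o(1)\}.$$

Before clipping, the error of the estimator equals $\sum_ua_u\widehat V_u/\widehat V$. Its mean squared error is thus at most

$$\frac{5\{S''_A(1-S''_A)+o(1)\}}{(1-r)^2\,nV}+o(1/T),$$

which proves the first claim.

*Lower bound.* Choose $u_1\in A$ and $u_2\in\mathcal U\setminus A$, one of them being $\{1,\dots,p\}$. They have a common element $j$. Put

$$\chi^k(x)=\prod_{l\in u_k\setminus\{j\}}\operatorname{sign}(x_l-1/2),\qquad k=1,2,$$

with $\operatorname{sign}(0)=1$. Choose $B$ such that $\int\tanh^2\theta\,\Pi(d\theta)=r(1+r)$. By (A.1), $B\sim\kappa r^{-1}\log(1/r)$.

Let $\alpha\in[1/4,3/4]$, and split the $j$th axis into $M$ equal intervals. On each interval, independently, take

- $\gamma=\theta\chi^1$ with weight $\alpha\Pi(d\theta)$;
- $\gamma=\theta\chi^2$ with weight $(1-\alpha)\Pi(d\theta)$;
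- $\gamma=0$ with probability $1-w$.

Let $M\to\infty$. As in Step 1 of B.4, the model $Q^\gamma$ satisfies $\rho\to r(1+r)$ and $S''_A\to\alpha$ in probability. Estimators may be clipped to $[0,1]$, so it suffices to bound the risk for $\alpha$, uniformly in $M$.

Embed the procedure as in B.3. Observe the path until the procedure ends, or until a large deterministic time if that comes first. The bounds below do not depend on this time, which can be sent to infinity.

Let $t_i$ be the time spent in interval $i$, and $z_i^k$ the integral of $\chi^k(x_s)\,dY_s$ over that time. Put $L_i^k=\Lambda_0(t_i,z_i^k)$. The likelihood of the path is $\prod_iD_i$, where

$$D_i=1-w+\alpha L_i^1+(1-\alpha)L_i^2.$$

The score is $\sum_i(L_i^1-L_i^2)/D_i$. Its $i$th term is the posterior mean of the prior score of interval $i$, and hence a continuous bounded martingale starting at zero. These martingales move at disjoint times, so they are orthogonal.

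Let $\mathrm E_i$ be the expectation given that $\gamma=0$ on interval $i$. The law of the path has density $D_i$ with respect to this conditional law. The Fisher information is therefore

$$\mathcal I(\alpha)=\sum_i\mathrm E_i\frac{(L_i^1-L_i^2)^2}{D_i}.$$

Fix $i$, and let $\sigma$ be the first time at which one of $F^k=F(t_i,z_i^k)$, $k=1,2$, reaches $\zeta$. Under $\mathrm E_i$, Lemma A.2 applies to both processes stopped at $\sigma$.

If $\sigma$ is not reached, the integrand is at most $C\sum_k(L_i^k-w)^2$. By (A.6), this event contributes $o(1)\,\mathrm E_it_i/B$.

If $\sigma$ is reached, the Cauchy-Schwarz inequality bounds the integrand by $L_i^1/\alpha+L_i^2/(1-\alpha)$. By optional stopping, the $L_i^k$ can be replaced by their values at $\sigma$. At that time $F^1+F^2\ge\zeta$, so Lemma A.1 gives $L_i^k\le F^k+o(1)(F^1+F^2)$. By (A.5), this event contributes at most

$$\Big\{\frac1{\alpha(1-\alpha)}+o(1)\Big\}\frac{\mathrm E_it_i}B.$$

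Finally, $\mathrm E_it_i\le\mathrm Et_i/(1-w)$ and $\sum_i\mathrm Et_i\le T$. Hence, uniformly in $T$, $M$ and $\alpha$,

$$\mathcal I(\alpha)\le\frac{(1+o(1))\,T}{B\alpha(1-\alpha)}.$$

Let $\varpi$ be a smooth density on $[\frac12-\epsilon,\frac12+\epsilon]$, with $\epsilon\le1/4$, that vanishes at the endpoints and satisfies $\int\varpi'^2/\varpi<\infty$. The van Trees inequality [2] states that every estimator $\widehat\alpha$ satisfies

$$\int\mathrm E_\alpha(\widehat\alpha-\alpha)^2\,\varpi(\alpha)\,d\alpha\ge\Big(\int\mathcal I\varpi+\int\varpi'^2/\varpi\Big)^{-1}.$$

It applies because the likelihood is a positive polynomial in $\alpha$ with a bounded score. The lower limit in the theorem is thus at least $(1+o(1))B(1/4-\epsilon^2)$. Letting $\epsilon\to0$ proves the second claim. ∎
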